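# On Polygons of Unit Diameter and Greatest Signed Area

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearson's hexagon test problem is meant to find the largest hexagon of unit diameter. Its objective, however, is a signed area, and its constraints let the boundary go round twice. The corresponding question for closed plane polygons, with crossings and repeated vertices allowed, is answered here for every number N ≥ 3 of vertices. If the diameter is at most 1 and N ≠ 5, the greatest signed area is ⌊N/3⌋√3/4 + (N mod 3)(2 − √3)/4. For N = 5 it is the area of the regular pentagon.

The maximum is also found for locally convex polygons of turning number k whenever 2k ≤ N ≤ 5k, turns through π being admitted. Both results depend on a quadratic functional on bodies of constant width, which is shown to be maximized by the Reuleaux triangle and minimized by the regular Reuleaux pentagon.

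## 1. INTRODUCTION

### General

The last problem on which Pearson [1] compared his variable metric algorithms is a program in nine variables for the largest hexagon of unit diameter. Graham [2] later proved that this hexagon has area 0.674981…. Yet the program, which reappears up to one sign as problem 108 of Hock and Schittkowski [3], has the recorded value 0.866025…. That is the signed area of an equilateral triangle traversed twice (see App B).

It is natural to ask what such an objective yields with N vertices. Consider therefore the problem

$$\text{maximize}\quad A(P)=\tfrac12\sum_{j=0}^{N-1} z_j\times z_{j+1}\qquad\text{subject to}\quad |z_j-z_l|\le 1\ \text{ for all } j,l, \tag{1}$$

where $P=(z_0,\dots,z_{N-1})$ is any cyclic sequence of points in the plane.

For convex polygons this problem has a long history. Reinhardt [4] showed that the regular polygon is best when N is odd. The even case was developed by Graham [2], Audet et al. [5], Foster and Szabo [6], Henrion and Messine [7], and Bingane and Mossinghoff [8], and a recent preprint of Trela [9] treats all even N. These bounds concern polygons that go round once. Signed area is used in [10] to study local stability.

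Polygons that go round several times occur as periodic orbits of the symplectic billiards of Albers and Tabachnikov [11]. Baranzini, Bialy, and Sorrentino [12] bound their greatest area from below in terms of the area of the table. No determination of the maximum in Eq 1 for general N, or of the sharp diameter bound for a prescribed number of turns, appears to have been published.

In Sec 2 the area of a polygon inscribed in a body K of constant width is bounded by means of a single number J(K). The exact range of J is found in Sec 3. Sec 4 solves the problem for locally convex polygons with k turns when 2k ≤ N ≤ 5k. Sec 5 solves Eq 1 for all N ≥ 3 and shows that the maximizer is unique up to congruence when 3 divides N. Values are compared in Sec 6.

### Notation

The plane is identified with $\mathbb C$, with $a\times b=\operatorname{Im}\bar ab$ and $\langle a,b\rangle=\operatorname{Re}\bar ab$.

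$|K|$ is the area of a set K.

A polygon is *small* if it satisfies the constraints in Eq 1. Its indices are read modulo N.

A polygon has *type* (N, k), or is locally convex with turning number k, if

$$z_{j+1}-z_j=\ell_je^{i\phi_j},\qquad \ell_j>0,\qquad 0\le\phi_j-\phi_{j-1}\le\pi,\qquad \phi_{j+N}=\phi_j+2\pi k .$$

$\alpha_j=\pi-(\phi_j-\phi_{j-1})$ is then its angle at $z_j$. Thus $\sum\alpha_j=(N-2k)\pi$ and $1\le k\le N/2$.

$A_n$ is the area of the regular n-gon of unit diameter:

$$A_2=0,\qquad A_3=\frac{\sqrt3}{4},\qquad A_4=\frac12,\qquad A_5=\frac{5}{8\cos(\pi/10)}=0.657163\ldots$$

$J_+=4A_3-\tfrac32=0.23205\ldots$ and $J_-=\tfrac52-4A_5=-0.12865\ldots$

## 2. PROPERTIES OF BODIES OF CONSTANT WIDTH

Let $\mathcal K$ be the class of plane convex bodies of constant width 1. The following classical facts will be used. For the first three see [13].

(a) Every set of diameter at most 1 lies in some $K\in\mathcal K$. Each such K is strictly convex and has diameter 1.

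(b) The support functions of members of $\mathcal K$ are exactly the functions h with Lipschitz derivative such that $h(t)+h(t+\pi)=1$ and $r=h+h''$ lies in [0, 1] almost everywhere. The boundary point with outer normal $e^{it}$ is $\gamma(t)=(h(t)+ih'(t))e^{it}$, and

$$\gamma'(t)=r(t)\,ie^{it},\qquad \gamma(t)-\gamma(t+\pi)=e^{it}. \tag{2}$$

(c) Every $K\in\mathcal K$ lies in a disk of radius $1/\sqrt3$ (Jung), and $(\pi-\sqrt3)/2\le|K|\le\pi/4$. The lower bound is attained only by the Reuleaux triangle (Blaschke and Lebesgue).

(d) A small convex polygon with at most five vertices has area at most $A_5$ [4]. One with at most six vertices has area less than 0.675 [2].

### Definition

For $K\in\mathcal K$ let

$$J(K)=\tfrac12\int_0^{2\pi}\gamma(t-\pi/2)\times\gamma'(t)\,dt=\tfrac12\int_0^{2\pi}r(t)\,h'(t-\pi/2)\,dt. \tag{3}$$

This number is unchanged by translation of K.

The reason for the definition is that any two perpendicular diameters of K span a quadrilateral of area ½. The next lemma compares other inscribed polygons with these quadrilaterals. Its method, subtracting a telescoping term along an invariant family of orbits, is standard for twist maps [14].

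**Lemma 1.** Let $K\in\mathcal K$ and let P have vertices $\gamma(\theta_j)$, where $0\le\theta_{j+1}-\theta_j\le2\pi$ and $\theta_N=\theta_0+2\pi k$. Suppose that all steps $\theta_{j+1}-\theta_j$ are at most π, or that $J(K)\ge-1/6$. Then

$$A(P)\le N/8+(k-N/4)\,J(K). \tag{4}$$

Proof: Write $J=J(K)$ and set

$$U(t)=\tfrac12\int_0^t\gamma(\tau-\pi/2)\times\gamma'(\tau)\,d\tau,\qquad W(s,t)=\tfrac12\gamma(s)\times\gamma(t)-U(t)+U(s).$$

Since $U(t+2\pi)=U(t)+J$,

$$A(P)=kJ+\sum_{j=0}^{N-1}W(\theta_j,\theta_{j+1}). \tag{5}$$

By Eq 2, almost everywhere,

$$\frac{d}{ds}W(s,s+\pi/2)=\tfrac12\gamma'(s)\times[\gamma(s+\pi/2)-\gamma(s-\pi/2)]=0 .$$

So $W(s,s+\pi/2)$ is a constant C. Applying Eq 5 to the quadrilateral $\theta_j=j\pi/2$ gives $C=1/8-J/4$.

Next,

$$\frac{\partial W}{\partial t}(s,t)=\tfrac12r(t)\,\langle\gamma(s)-\gamma(t-\pi/2),\,e^{it}\rangle .$$

As a function of s, the scalar product has derivative $r(s)\sin(t-s)$ and vanishes at $s=t\pm\pi/2$. It is therefore nonnegative where $\cos(t-s)\ge0$ and nonpositive elsewhere.

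Hence W is nondecreasing in t for $0\le t-s\le\pi/2$, nonincreasing for $\pi/2\le t-s\le3\pi/2$, and nondecreasing for $3\pi/2\le t-s\le2\pi$. It follows that $W\le C$ for steps up to $3\pi/2$. For longer steps $W\le W(s,s+2\pi)=-J$, and $-J\le C$ when $J\ge-1/6$. Eq 5 now gives $A(P)\le kJ+NC$, which is Eq 4. ∎

**Lemma 2.** For each $K\in\mathcal K$ there is a θ such that the hexagon $z_j=\gamma(\theta+j\pi/3)$ has area at least $(3-\sqrt3)/2$.

Proof: Choose θ to maximize

$$g(\theta)=\tfrac13\,[h(\theta)+h(\theta+2\pi/3)+h(\theta+4\pi/3)].$$

The function g has mean ½ and is unchanged by translation of K. Thus $g'(\theta)=0$ and, by (c), $\tfrac12\le g(\theta)\le1/\sqrt3$.

Expand $z_j=\sum_{\nu=0}^5c_\nu\zeta^{\nu j}$ with $\zeta=e^{i\pi/3}$. By Eq 2, $z_j-z_{j+3}=e^{i\theta}\zeta^j$, so $c_1=e^{i\theta}/2$ and $c_3=c_5=0$. Also

$$c_1+c_4=\tfrac13\sum_{j=0,2,4}z_j\zeta^{-j}=(g+ig')e^{i\theta},$$

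whence $|c_4|=g-\tfrac12$. The area formula of App A gives

$$A\ge\tfrac{3\sqrt3}{2}\left[\tfrac14-(g-\tfrac12)^2\right]=\tfrac{3\sqrt3}{2}\,g(1-g)\ge\tfrac{3-\sqrt3}{2}.\qquad∎$$

## 3. THE RANGE OF THE FUNCTIONAL

The upper bound on J follows from the two lemmas. For the lower bound the radius of curvature is treated as a control, as Ghandehari [15] and Harrell [16] did for the area. The new feature is that the optimality condition couples perpendicular directions.

### Theorem 1

*For every $K\in\mathcal K$,*

$$J_-\le J(K)\le J_+ .$$

*The regular Reuleaux pentagon attains $J_-$, and the Reuleaux triangle attains $J_+$.*

Proof: Lemma 1, applied to the hexagon of Lemma 2, gives $(3-\sqrt3)/2\le3/4-J/2$. This is $J\le J_+$.

Applied to the corners of the Reuleaux triangle, with equal steps, Lemma 1 gives $A_3\le3/8+J/4$. So $J\ge J_+$ for that body. For the regular Reuleaux pentagon it gives $A_5\le5/8-J/4$, so $J\le J_-$. It remains to prove that $J\ge J_-$ always.

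*Step 1. An extremal body exists.* Put $p=2h-1$ and $\sigma=p+p''$. Let $\mathcal S$ be the set of measurable σ with $|\sigma|\le1$ and $\sigma(t+\pi)=-\sigma(t)$. By (b), the members of $\mathcal K$ correspond, up to translation, to the subset $\mathcal S_0$ on which the Fourier coefficients $\hat\sigma(\pm1)$ vanish. A translation adds an arbitrary first harmonic to p. From Eq 3,

$$T:=-4J=\int_0^\pi\sigma(t)\,p'(t+\pi/2)\,dt=\pi\sum_{n\text{ odd},\ |n|\ge3}\frac{(-1)^{(n-1)/2}\,n}{n^2-1}\,|\hat\sigma(n)|^2 . \tag{6}$$

The inequality to be proved is $T\le16A_5-10=0.5146\ldots$

The multipliers in Eq 6 tend to zero. Hence T is weakly continuous on the weakly compact set $\mathcal S_0\subset L^2$ and attains its maximum. Let σ be a maximizer. The choice $\cos5t$ shows that the maximum is positive. The largest multiplier is 5/24 and $\sum|\hat\sigma(n)|^2\le1$, so

$$0<T\le5\pi/24<2/3. \tag{7}$$

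*Step 2. The optimality condition.* Taking the first variation shows that σ maximizes the linear functional $\tilde\sigma\mapsto\int_0^\pi\tilde\sigma(t)p'(t+\pi/2)\,dt$ over $\mathcal S_0$.

The image of the convex set $\mathcal S$ under the first Fourier coefficient contains a neighborhood of 0. The two real constraints defining $\mathcal S_0$ therefore have Lagrange multipliers. That is, after a suitable first harmonic is added to $p'(t+\pi/2)$, σ maximizes the functional over all of $\mathcal S$. Translate K so that this harmonic is absorbed in p. Then

$$\sigma(t)\,p'(t+\pi/2)=|p'(t+\pi/2)|\quad\text{a.e.}$$

Consequently $T=\int_0^\pi|p'|$. Since $p(t+\pi)=-p(t)$, this is at least $2\max|p|$, and Eq 7 gives $|p|\le1/3$.

Put $x(t)=p(t)$, $y(t)=p(t+\pi/2)$, $u(t)=\sigma(t)$, and $v(t)=\sigma(t+\pi/2)$. Almost everywhere,

$$x''+x=u,\qquad y''+y=v,\qquad uy'=|y'|,\qquad vx'=-|x'|. \tag{8}$$

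*Step 3. A first integral.* Consider the Lipschitz function

$$E=|x'|+|y'|+x'y-xy'.$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus $|x'|'=-vx''$ and $|y'|'=uy''$ almost everywhere, and

$$E'=-v(u-x)+u(v-y)+uy-vx=0.$$

So E is constant. It lies between $\tfrac23(|x'|+|y'|)$ and $\tfrac43(|x'|+|y'|)$. Since $T>0$, it follows that $E>0$ and that $w=x'+iy'$ never vanishes.

By Eq 8, $w\times w'=-E$. Hence w turns strictly clockwise and crosses the four half-axes in succession, at times $\dots<t_0<t_1<\cdots$. Number them so that $w(t_0)$ is on the negative imaginary axis. Since $w(t+\pi/2)=-iw(t)$, there is a positive integer m with

$$t_{j+m}=t_j+\pi/2,\qquad m\equiv1\pmod4 .$$

*Step 4. Reduction to finitely many variables.* Let $f_j=x$ for even j and $f_j=y$ for odd j, so that $f_j'(t_j)=0$. On $(t_{j-1},t_{j+1})$ the derivative of the other function keeps its sign. By Eq 8, $f_j''+f_j$ is there a constant ±1. Thus on that interval

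$$f_j'=\pm\rho_j\sin(t-t_j),\qquad f_j''=\pm\rho_j\cos(t-t_j),\qquad \tfrac23\le\rho_j\le\tfrac43 .$$

Put $\tau_j=t_{j+1}-t_j$. The sequences $\rho_j$ and $\tau_j$ have period m, and sums below run over one period. In particular $\sum\tau_j=\pi/2$. Since $|f_j''|\ge2/3$, each $\tau_j$ is less than π/2, and so $m\ne1$.

Evaluate $|w\times w'|$ as t decreases to $t_j$. Observe also that the second derivative of $f_{j-1}=f_{j+1}$ changes sign at $t_j$, with a jump of size 2. These two facts give

$$\rho_j\rho_{j+1}\sin\tau_j=E,\qquad \rho_{j-1}\cos\tau_{j-1}+\rho_{j+1}\cos\tau_j=2. \tag{9}$$

Summing the second relation,

$$T=\int_0^{\pi/2}(|x'|+|y'|)\,dt=\sum(\rho_j+\rho_{j+1})(1-\cos\tau_j)=2\sum\rho_j-2m. \tag{10}$$

*Step 5. The case m ≥ 9.* By Eqs 7 and 10, the mean $\bar\rho$ of the $\rho_j$ is $1+T/(2m)\le28/27$. Eq 9 and the inequality of arithmetic and geometric means give

$$\frac\pi2\ge\sum\sin\tau_j=E\sum\frac1{\rho_j\rho_{j+1}}\ge\frac{Em}{\bar\rho^{\,2}} .$$

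Hence $E\le(\pi/18)(28/27)^2<0.19$. Then $\sin\tau_j\le9E/4<0.43$, so $\cos\tau_j>0.9$. By Eqs 9 and 10,

$$T=E\sum\Big(\frac1{\rho_j}+\frac1{\rho_{j+1}}\Big)\frac{\sin\tau_j}{1+\cos\tau_j}\le0.19\cdot3\cdot\frac{\pi/2}{1.9}<0.48<16A_5-10 .$$

*Step 6. The case m = 5.* Put $\psi_j=t_j-j\pi/2$. The point $w(\psi_j)=i^jw(t_j)$ is on the negative imaginary axis. Thus $p'(\psi_j)=0$, and $\sigma=-1$ near $\psi_j$. Since $p(t-j\pi/2)=\pm f_j(t)$,

$$\rho_j=|p''(\psi_j)|=1+p(\psi_j)=2h(\psi_j),\qquad \gamma(\psi_j)=\tfrac12\rho_je^{i\psi_j}.$$

The five differences $\psi_j-\psi_{j+1}=\pi/2-\tau_j$ are positive and total 2π. The points $\gamma(\psi_j)$ therefore span a convex pentagon inscribed in K, of area $\tfrac18\sum\rho_j\rho_{j+1}\cos\tau_j$.

Multiply the second relation in Eq 9 by $\rho_j$ and sum. This shows that the area is $\tfrac18\sum\rho_j$, which equals $(T+10)/16$ by Eq 10. By (d) it is at most $A_5$. Hence $T\le16A_5-10$. ∎

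## 4. LOCALLY CONVEX POLYGONS

To pass from inscribed polygons to others, the sides are prolonged until they meet the boundary. The area identity used for this is a polygonal form of the tangent sweep formula [17].

For a polygon of type (N, k), let $D_j$ be the union of the lines through $z_j$ whose directions lie in $[\phi_j,\phi_{j-1}+\pi]$. It is a double wedge of angle $\alpha_j$.

**Lemma 3.** If P has type (N, k) and lies in $K\in\mathcal K$, then

$$A(P)\le k|K|, \tag{11}$$

$$2A(P)=\sum_j|K\cap D_j|-(N-2k)|K|, \tag{12}$$

$$A(P)\le N/8+\max\{(k-N/4)J_-,\ (k-N/4)J_+\}. \tag{13}$$

Proof: Let B be the unit disk. It suffices to treat $(K+\varepsilon B)/(1+2\varepsilon)$ and $P/(1+2\varepsilon)$ and let $\varepsilon\to0$. It may thus be assumed that P is interior to K and that γ is a homeomorphism of the circle onto $\partial K$.

For $\phi_{j-1}\le\phi\le\phi_j$, let $\xi(\phi)=z_j+R_j(\phi)e^{i\phi}$ be the point where the ray from $z_j$ in direction φ leaves K. The rays from $z_j$ and $z_{j+1}$ in direction $\phi_j$ leave at the same point $\xi_j$. Hence ξ is continuous and moves counterclockwise along $\partial K$.

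An outgoing ray makes an acute angle with the outer normal. So $\xi(\phi)=\gamma(\theta(\phi))$, where θ is continuous and increasing and $|\theta(\phi)-\phi|<\pi/2$. In particular ξ goes round $\partial K$ exactly k times.

Since $\xi_j$ lies on the line $z_jz_{j+1}$,

$$\sum_jz_j\times(\xi_j-\xi_{j-1})=\sum_j(z_j-z_{j+1})\times\xi_j=2A(P). \tag{14}$$

On the jth interval, $\xi\times d\xi=z_j\times d\xi+R_j^2\,d\phi$. Integration gives

$$k|K|=A(P)+\tfrac12\sum_j\int_{\phi_{j-1}}^{\phi_j}R_j^2\,d\phi ,$$

which proves Eq 11.

The same argument applies to the opposite rays, whose lengths will be called $\tilde R_j$. In polar coordinates about $z_j$,

$$\tfrac12\int_{\phi_{j-1}}^{\phi_j}(R_j^2+\tilde R_j^2)\,d\phi=|K|-|K\cap D_j| .$$

Adding the identities for the two families of rays proves Eq 12.

Finally let Q be the polygon with vertices $\xi_j$. By Eq 14,

$$A(Q)-A(P)=\tfrac12\sum_j(\xi_{j-1}-z_j)\times(\xi_j-z_j)\ge0,$$

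because $\sin(\phi_j-\phi_{j-1})\ge0$. The parameters $\theta(\phi_j)$ of Q have steps in $[0,2\pi)$ with total $2\pi k$. By Theorem 1, $-1/6<J_-\le J(K)\le J_+$. Lemma 1 therefore applies to Q and gives Eq 13. ∎

### Theorem 2, Prescribed Turning Number

*Let $n\in\{2,3,4\}$, $k\ge1$, and $nk\le N\le(n+1)k$. The greatest signed area of a small polygon of type (N, k) is*

$$[(n+1)k-N]\,A_n+[N-nk]\,A_{n+1}. \tag{15}$$

Proof: Enclose P in some $K\in\mathcal K$. For n = 3 and n = 4, Eq 15 is the right side of Eq 13.

For n = 2, note that a line through $z_j$ meets K in a chord of length $R+\tilde R\le1$, so $R^2+\tilde R^2\le1$. Polar coordinates give $|K\cap D_j|\le\alpha_j/2$. By Eq 12 and (c),

$$A(P)\le(N-2k)\left(\frac\pi4-\frac{|K|}2\right)\le(N-2k)A_3 . \tag{16}$$

To attain the bounds, let $a_1,a_2,a_3$ be the corners of a Reuleaux triangle in counterclockwise order, and let b be the midpoint of the arc $a_3a_1$. The loops

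$$(a_1,a_2),\qquad(a_1,a_2,a_3),\qquad(a_1,a_2,a_3,b)$$

have turning number 1 and areas $A_2$, $A_3$, $A_4$. These serve for n = 2 and n = 3.

For n = 4, let $a_1,\dots,a_5$ be the corners of a regular Reuleaux pentagon, and let b be the midpoint of the arc $a_4a_5$. The loops $(a_1,a_2,a_3,b)$ and $(a_1,\dots,a_5)$ have areas $A_4$ and $A_5$. In both constructions the quadrilateral has perpendicular unit diagonals.

Traverse the n-sided loop $(n+1)k-N$ times and the (n+1)-sided loop $N-nk$ times, changing loops along their common side $a_1a_2$. The result is small, has type (N, k), and has the area in Eq 15. ∎

## 5. ARBITRARY CLOSED POLYGONS

### Theorem 3, Greatest Signed Area

*Let $N=3q+d\ge3$ with $d\in\{0,1,2\}$. The maximum in Eq 1 is*

$$M_N=q\,\frac{\sqrt3}{4}+d\,\frac{2-\sqrt3}{4}\quad(N\ne5),\qquad M_5=A_5 . \tag{17}$$

*If d = 0, every maximizer is a unit equilateral triangle traversed q times counterclockwise.*

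Proof: Theorem 2 with k = q shows that $M_N$ is attained. Put $M_1=M_2=0$, the maxima for one and two points, and proceed by induction. Let P be a maximizer, which exists by compactness. Then $A(P)\ge M_N>M_{N-2}$. Enclose P in some $K\in\mathcal K$.

If $z_{j+1}=z_{j-1}$, deleting $z_j$ and $z_{j+1}$ leaves the area unchanged, contrary to $A(P)>M_{N-2}$. So $z_{j+1}\ne z_{j-1}$ for all j.

The area depends on $z_j$ through the term $\tfrac12z_j\times(z_{j+1}-z_{j-1})$, and every position of $z_j$ in K is feasible. Hence $z_j=\gamma(\theta_j)$, where $z_{j+1}-z_{j-1}$ has direction $ie^{i\theta_j}$. By strict convexity, the line $z_{j-1}z_{j+1}$ does not support K. Thus $z_j$ lies strictly to its right, and P turns left at each vertex through an angle in $(0,\pi)$. So P has some type (N, k).

*Case 1: k ≥ N/3.* The integer $N-2k$ is at most q. Eq 16 gives $A(P)\le qA_3\le M_N$. When d = 0, equality requires k = q.

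*Case 2: N/4 ≤ k < N/3.* Here $N\ne5$, and Theorem 2 gives

$$A(P)\le kA_3+(N-3k)(A_4-A_3).$$

The right side increases strictly with k and equals $M_N$ at k = q. Since $k\le q$, the bound follows, and equality requires k = q.

*Case 3: k < N/4.* If N = 5, then k = 1 and Eq 13 gives $A(P)\le A_5$. For $N\ge6$ it will be shown that $A(P)<M_N$, so that this case does not occur. Eqs 13 and 11 give

$$A(P)\le N/8+0.129\,(N/4-k),\qquad A(P)\le k\pi/4 . \tag{18}$$

Eliminating k gives $A(P)<0.1351N$. On the other hand,

$$M_N=\frac{N\sqrt3}{12}-d\Big(\frac1{\sqrt3}-\frac12\Big)>0.1443N-0.1548 .$$

This settles $N\ge17$.

For $6\le N\le16$ one has $k\le3$. If k = 1, then $A(P)\le\pi/4<M_6\le M_N$. If k = 2 and $N\ge12$, then $A(P)\le\pi/2<M_{12}\le M_N$. Table 1 disposes of every other pair except (11, 2).

**TABLE 1. Remaining Pairs in Case 3**

| (N, k) | (9, 2) | (10, 2) | (13, 3) | (14, 3) | (15, 3) | (16, 3) |
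|---|---|---|---|---|---|---|
| First bound in Eq 18, rounded up | 1.158 | 1.315 | 1.658 | 1.815 | 1.972 | 2.129 |
| $M_N$, rounded down | 1.299 | 1.366 | 1.799 | 1.866 | 2.165 | 2.232 |

For (11, 2), an exchange of sides in the manner of Dowker [18] is used. Choose the $\theta_j$ so that $\phi_{j-1}<\theta_j+\pi/2<\phi_j$. Their steps then lie in $(0,2\pi)$ and total 4π. The point $z_{j+1}$ is the forward end of a chord in direction $ie^{i\theta_j}$. It therefore lies on the open counterclockwise arc from $\gamma(\theta_j)$ to $\gamma(\theta_j+\pi)$, and so every step is less than π.

Repeat one parameter to obtain twelve, with $\theta_{j+12}=\theta_j+4\pi$. The area is unchanged. The numbers $\delta_j=\theta_{j+6}-\theta_j-2\pi$ satisfy $\delta_{j+6}=-\delta_j$. After renumbering, $\delta_0\ge0\ge\delta_1$, that is,

$$\theta_0\le\theta_6-2\pi\le\theta_7-2\pi\le\theta_1<\theta_0+\pi .$$

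Each of $(z_1,\dots,z_6)$ and $(z_7,\dots,z_{12})$ is then in cyclic order on $\partial K$, and is a small convex polygon, possibly degenerate. The sum of their areas exceeds A(P) by

$$\tfrac12(z_6-z_0)\times(z_1-z_7)=\tfrac12\int_{\theta_0}^{\theta_6-2\pi}\!\int_{\theta_7-2\pi}^{\theta_1}r(s)\,r(t)\sin(t-s)\,dt\,ds\ge0 .$$

By (d), $A(P)<1.35<M_{11}$. This proves Eq 17.

Now let d = 0. The three cases show that k = q, so equality holds throughout Eq 16. By (c), K is a Reuleaux triangle. Also $|K\cap D_j|=\alpha_j/2>0$ for each j. Hence $R^2+\tilde R^2=1$ on almost every line of $D_j$. As $R+\tilde R\le1$, infinitely many unit chords of K end at $z_j$, and $z_j$ must be a corner. Since P turns left at each vertex through an angle in $(0,\pi)$, it visits the three corners in counterclockwise rotation. ∎

**Corollary 3.1.** A closed plane N-gon of diameter $D>0$ satisfies $|A(P)|\le\sqrt3\,ND^2/12$. Equality holds only for an equilateral triangle traversed N/3 times.

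Proof: Scale to D = 1 and reverse the orientation if necessary. By Eq 17, $M_N\le N\sqrt3/12$, with equality only when 3 divides N. ∎

## 6. NUMERICAL RESULTS

Table 2 compares Eq 17 with the known maxima for convex polygons [2, 4, 5, 7]. The two agree up to N = 5. Pearson's hexagon is thus the first case in which the signed area objective changes the answer.

**TABLE 2. Greatest Area at Unit Diameter**

| N | Convex polygons | All closed polygons | Loops of a maximizer |
|---|---|---|---|
| 3 | 0.4330 | 0.4330 | 3 |
| 4 | 0.5000 | 0.5000 | 4 |
| 5 | 0.6572 | 0.6572 | 5 |
| 6 | 0.6750 | 0.8660 | 3 + 3 |
| 7 | 0.7197 | 0.9330 | 3 + 4 |
| 8 | 0.7269 | 1.0000 | 4 + 4 |
| 9 | 0.7456 | 1.2990 | 3 + 3 + 3 |
| 10 | 0.7491 | 1.3660 | 3 + 3 + 4 |
| 11 | 0.7587 | 1.4330 | 3 + 4 + 4 |
| 12 | 0.7607 | 1.7321 | 3 + 3 + 3 + 3 |

Reinhardt's theorem for odd N does not carry over to star polygons. The regular stars of types (5, 2), (7, 2), and (9, 2) with unit diameter have signed areas 0.406, 0.898, and 1.142. The maxima given by Theorem 2 are 0.433, 0.933, and 1.157.

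## 7. CONCLUSIONS

When crossings and repeated vertices are admitted, the problem of the largest polygon of unit diameter has a closed-form answer for every N. Eq 1 therefore supplies nonconvex quadratically constrained test problems of any size whose global optimal value is known exactly.

For a prescribed turning number the maximum has been found when $2k\le N\le5k$. Beyond that range, which includes Graham's hexagon, only the upper bounds in Eqs 11 and 13 are proved here. The maximizers of Eq 1 have been classified only when 3 divides N.

## APPENDIXES

### Appendix A. FOURIER FORMULAS FOR A HEXAGON

Following Schoenberg [19], write $z_j=\sum_{\nu=0}^5c_\nu\zeta^{\nu j}$ with $\zeta=e^{i\pi/3}$. Orthogonality gives

$$A(P)=3\sum_\nu|c_\nu|^2\sin\frac{\nu\pi}3=\frac{3\sqrt3}2\left(|c_1|^2+|c_2|^2-|c_4|^2-|c_5|^2\right),$$

$$\sum_j|z_{j+2}-z_j|^2=6\sum_\nu|c_\nu|^2\,|\zeta^{2\nu}-1|^2=18\left(|c_1|^2+|c_2|^2+|c_4|^2+|c_5|^2\right).$$

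### Appendix B. THE ORIGINAL TEST PROBLEM

In the variables of Problem 5 of [1], the vertices are

$$0,\quad x_1+ix_2,\quad x_3+ix_4,\quad ix_9,\quad x_5+ix_6,\quad x_7+ix_8 .$$

That program differs slightly from Eq 1. It bounds the nine diagonals by 1, leaves the sides free, and imposes sign conditions on $x_9$ and on four triangles at the origin. Its optimal value is nevertheless $M_6$. Indeed, App A gives

$$|A(P)|\le\frac{\sqrt3}{12}\sum_j|z_{j+2}-z_j|^2\le\frac{\sqrt3}2 .$$

Equality holds at the doubly traversed triangle

$$x_1=x_5=1,\qquad x_2=x_6=x_9=0,\qquad x_3=x_7=\tfrac12,\qquad x_4=x_8=\tfrac{\sqrt3}2 ,$$

which satisfies all the constraints, whichever sign is required of $x_5x_9$. The value recorded in [3] is thus the global optimum.
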